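# Autonomous Flows Lose One Derivative: Sharp Depth Bounds for Finitely Smooth Diffeomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every smooth diffeomorphism in the compactly supported identity component of $(0,1)^d$ is a composition of boundedly many autonomous flows. We show that this fails in every finite smoothness class, and we measure the failure. For all $d,k\ge1$, a generic $C^k$ diffeomorphism is not a composition of any finite number of time-one maps of $C^k$ vector fields. For $k\ge2$ the same holds for a generic $C^{k,1}$ diffeomorphism, whereas $C^{k+1}$ regularity is known to suffice when $k\ne d$. For $k\ge2$, the number of flows with bounded $C^k$ vector fields needed to approximate a $C^k$ diffeomorphism within $\varepsilon$ is $(1+o(1))\log_k\log(1/\varepsilon)$ in the worst case, in every dimension. For ReLU Neural ODEs with bounded Lipschitz constants, there are $C^{1,\alpha}$ targets that need $\Theta(\log\log(1/\varepsilon))$ blocks, however many parameters each block has.

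**Keywords:** Autonomous Flow; Neural ODEs; Lower Bounds; Diffeomorphism Groups; Loss of Derivatives.

**MSC (2020):** 41A25, 41A46, 58D05, 37C10.

## 1. Introduction

A Lipschitz vector field $V$ on $\mathbb R^d$ defines an invertible map $\operatorname{Flow}(V):x\mapsto x_1$ through the equation
$$\dot x_t=V(x_t),\qquad x_0=x .$$
Deep Neural ODEs are compositions of such *autonomous flows*. We call the number of factors the *depth*.

A single flow is very special. Palis (1974) showed that few diffeomorphisms embed in a flow. Further obstructions were found by Bonatti et al. (2009), Bonomo and Varandas (2020) and Liu et al. (2026). These arguments use centralizers or periodic points, and they give no information about a product of two flows. Lower bounds for longer products are known under an area constraint (Brandenbursky and Kędra, 2013), but they depend on that constraint.

For smooth maps, composition removes the obstructions. Rouhvarzi and Kratsios (2025) combine theorems of Thurston (1974) and Burago et al. (2008) to factor every $C^\infty$ diffeomorphism in the compactly supported identity component of $(0,1)^d$ into at most $I_d$ flows. They then obtain Neural ODE approximations by approximating each vector field. Their Appendix B.2 also gives rates in finite smoothness. There the target is *assumed* to be a composition of $I$ flows of $C^k$ or Lipschitz fields, and the error is bounded in terms of $I$ and the norms of these fields.

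The usual factorization argument cannot supply this assumption. It relies on conjugation, and a $C^k$ change of coordinates turns a smooth field into a field that is only $C^{k-1}$. Thus Teshima et al. (2020) factor $C^2$ diffeomorphisms using $C^1$ fields. The same argument factors $C^r$ diffeomorphisms into one-parameter groups of $C^r$ maps, whose generators need not be $C^r$; see Eynard-Bontemps and Navas (2026, §7.2) for a bounded version on the line.

Time-dependent fields suffer no such loss. If $u$ is small in $C^k$, then $\mathrm{id}+u$ is the time-one map of the small $C^k$ field
$$V_t=u\circ(\mathrm{id}+tu)^{-1}.\tag{1}$$

> **Question.** *Does autonomy really cost a derivative? If the vector fields must stay bounded in $C^k$, how many flows are needed to reach accuracy $\varepsilon$?*

Teshima et al. (2020, §5) pose the problem of counting the layers needed for a target of given smoothness. Cheng et al. (2026) study a different cost, the total time of the flow. To our knowledge, no lower bound on the depth that tends to infinity with the accuracy was known for a fixed $C^k$ diffeomorphism.

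### 1.1 Main Contributions

#### 1.1.1 $C^k$ vector fields, $k\ge2$

Theorem 1 shows that a generic diffeomorphism of class $C^k$, $C^{k,\alpha}$ or even $C^{k,1}$ is not a finite composition of flows of $C^k$ fields, not even locally. So the full derivative lost by the known factorization (Proposition 3) cannot be recovered.

Theorems 2 and 4 give lower and upper bounds on the depth. For an explicit $C^k$ target, the least depth $\mathcal I$ that achieves error $\varepsilon$ satisfies
$$\log_k\log\tfrac1\varepsilon-\log_k\log\log\tfrac1\varepsilon-C\ \le\ \mathcal I\ \le\ \log_k\log\tfrac1\varepsilon+C.\tag{2}$$
The upper bound holds for every $C^k$ target. A generic target attains the leading term along a sequence of accuracies (Corollary 5).

#### 1.1.2 Lipschitz vector fields

Theorem 6 gives a lower bound of order $\log\log(1/\varepsilon)$ against all fields with bounded Lipschitz constant. It follows that a generic $C^1$ diffeomorphism is not a finite composition of Lipschitz flows (Corollary 7). ReLU Neural ODEs attain this order (Corollary 8).

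#### 1.1.3 Methods

Where $V\neq0$, the map $\operatorname{Flow}(V)$ has one more derivative than $V$ in the direction of $V$. In dimension one this is the classical identity $\phi'=(V\circ\phi)/V$. In higher dimensions each factor gains smoothness in its own direction, so a composition need not gain any. We show that a trace of the gain survives composition (Lemmas A.2 and C.2). Slow flows escape this effect, but a zooming argument shows that each of them is useful on only one range of scales (Lemma A.1).

Several tools are borrowed. Annihilating ridge-type functions by finite differences is classical (see Pinkus, 2015). Excluding superpositions by counting goes back to Vitushkin and to Kolmogorov and Tikhomirov (1959). The upper bound combines the interpolating vector fields of Gelfreich and Vieiro (2018) with a smoothing iteration in the style of Moser (1966).

## 2. Preliminaries

### 2.1 Background

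**Diffeomorphism groups.** Throughout, $d\ge1$, $\Omega=(0,1)^d$, and $K\subset\Omega$ is a closed cube. For $1\le k\le\infty$, let $\mathcal D^k$ be the group of $C^k$ diffeomorphisms of $\mathbb R^d$ that are joined to the identity by a $C^k$-continuous path of diffeomorphisms supported in one compact subset of $\Omega$. Mollifying the path shows that smooth elements of $\mathcal D^k$ lie in $\mathcal D^\infty$.

For $0<\alpha\le1$, the set $\mathcal D^{k,\alpha}$ consists of the elements with $\alpha$-Hölder $k$-th derivative, and $\mathcal D^{k,0}=\mathcal D^k$. For $s=k+\alpha$ with $\alpha<1$ we also write $\mathcal D^s$ and $C^s$. A subscript $K$ restricts the support to $K$. The map $\varphi\mapsto\varphi-\mathrm{id}$ identifies $\mathcal D_K^{k,\alpha}$ with an open subset of the Banach space $C_K^{k,\alpha}$. *Generic* means outside a meagre subset of this Baire space.

**Known results.** We use the following.

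- **(B1)** The group $\mathcal D^r$ is simple for $r\in\{1,2,\dots,\infty\}$, $r\ne d+1$ (Epstein, 1970; Thurston, 1974; Mather, 1974, 1975).
- **(B2)** A proper Borel linear subspace of a Banach space is meagre. This follows from Pettis's theorem (Kechris, 1995, Theorem 9.9).
- **(B3)** On $\mathbb R^d$ one has $\|D^ju\|_\infty\le C\|u\|_\infty^{1-j/m}\|D^mu\|_\infty^{j/m}$ for $0\le j\le m$ (the Landau–Kolmogorov inequality).
- **(B4)** Every continuous piecewise affine map with finitely many pieces is a ReLU network (Arora et al., 2018).

### 2.2 Notation

- $B(x,h)$ is the closed Euclidean ball, $\|f\|_A=\sup_A|f|$, and $\mathbf e=(1,0,\dots,0)$. The first coordinate of $f$ is $(f)_1$.
- $L^V$ is the Lipschitz constant of $V$. We set $\|V\|_{\rm Lip}=\max(\|V\|_\infty,L^V)$ and $\|V\|_{C^k}=\max_{j\le k}\|D^jV\|_\infty$.
- For a diffeomorphism $f$, we set $[f]_j=\|D^j(f-\mathrm{id})\|_\infty$.
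- A *word* is a list $V_1,\dots,V_I$ of vector fields on $\mathbb R^d$. We write $\phi_i=\operatorname{Flow}(V_i)$, $\Psi_0=\mathrm{id}$ and $\Psi_i=\phi_i\circ\Psi_{i-1}$. Its *composition* is $\Psi=\Psi_I$. Its *speed* at $x$ is $\min_i|V_i(\Psi_{i-1}(x))|$. The empty word has infinite speed.
- $\mathcal G^k$ and $\mathcal G^{\rm Lip}$ are the groups of compositions of words of $C^k$, respectively Lipschitz, fields compactly supported in $\Omega$. They are the unions over $I$ of the classes $\operatorname{Diff}^{k,I}$ and $\mathcal H^I$ of Rouhvarzi and Kratsios.
- $\mathcal I_k(\varphi,\varepsilon,\Lambda)$ is the least length of a word of $C^k$ fields, compactly supported in $\Omega$, with $\|V_i\|_{C^k}\le\Lambda$ and $\|\varphi-\Psi\|_\infty\le\varepsilon$. We define $\mathcal I_{\rm ReLU}$ in the same way, using ReLU networks of arbitrary size with $\|V_i\|_{\rm Lip}\le\Lambda$.

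If $L^V\le\Lambda$, Grönwall's inequality gives, for the flow $\phi^t$ of $V$,
$$L^{\phi^t}\le e^{\Lambda|t|},\qquad|\phi^t(x)-x|\le|t|e^{\Lambda|t|}|V(x)|.\tag{3}$$

Fix $k$. Let $\mathcal R_I$ be the set of functions $P+R_1+\dots+R_I$ on $\mathbb R^d$, where $P$ is a polynomial of degree at most $k+1$ and each $R_i$ is continuous and constant on all lines parallel to some unit vector $e_i$. The directions $e_i$ are arbitrary. Put
$$E_I(f;x,h)=\inf_{R\in\mathcal R_I}\|f-R\|_{B(x,h)} .$$
The class $\mathcal R_I$ is invariant under translations, dilations and scalar multiplication, and $\mathcal R_I+\mathcal R_J\subset\mathcal R_{I+J}$.

## 3. First Case: $C^k$ Vector Fields

### 3.1 Negative Results

**Theorem 1 (Loss of a derivative).** *Let $k\ge2$ and $0\le\alpha\le1$. A generic $\varphi\in\mathcal D_K^{k,\alpha}$ agrees on no non-empty open subset of $K$ with a finite composition of flows of compactly supported $C^k$ vector fields. In particular, $\mathcal D^{k,1}\not\subset\mathcal G^k$.*

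**Proof.** For $p$ in the interior of $K$, let
$$Y_p=\big\{u\in C_K^{k,\alpha}:\ E_I((u)_1;p,h)=o(h^{k+1})\text{ as }h\to0,\text{ for some }I\big\}.$$
This is a linear subspace. It is Borel, because each set $\{u:E_I((u)_1;p,h)\le h^{k+1}/m\text{ for all }h\le1/n\}$ is closed. It is proper by Lemma A.4. By (B2), the union of the $Y_p$ over rational $p$ is meagre.

Suppose that $\varphi$ equals the composition of a word on a non-empty open set $O\subset K$. Shrinking $O$ finitely many times, we may assume that each $V_i\circ\Psi_{i-1}$ vanishes either everywhere or nowhere on $O$. Deleting the fields of the first kind changes none of the partial compositions on $O$. The remaining word has positive speed at every rational $p\in O$. Lemma A.2 then gives $\varphi-\mathrm{id}\in Y_p$. ∎

**Theorem 2 (Lower bound on the depth).** *Let $k\ge2$, $k\le s<k+1$ and $q=s/(k+1-s)$. Every neighbourhood of the identity in $\mathcal D^s_K$ contains a map $\varphi$ with the following property. There is a constant $C$ such that, for all $I,\Lambda\ge1$, every word of length $I$ with $\|V_i\|_{C^k}\le\Lambda$ satisfies*
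$$\|\varphi-\Psi\|_K\ge\exp(-C\Lambda I\,q^I).$$

**Proof.** Let $W$ be the lacunary series of Lemma A.3. Let $\chi$ be a smooth function supported in $K$ and equal to $1$ on a ball $B(p,r)$. Take $\varphi=\mathrm{id}+\delta\chi W\mathbf e$ with $\delta>0$ small.

Put $\beta=k+1-s\in(0,1]$ and $N=e^{3\Lambda I}$. Fix $M=e^{C_0\Lambda I}$, with $C_0$ independent of $I$ and $\Lambda$. We take $C_0$ so large that $M\ge\max(2N,1/r,144/\beta^2)$, that Lemma A.2 holds with this $M$, and that Lemma A.3 gives
$$E_I((\varphi)_1;x,h)\ge\frac{h^s}{M\log^2(1/h)}\quad\text{if }B(x,h)\subset B(p,r)\text{ and }h\le1/e.\tag{4}$$
Define $a_0=1/M$ and
$$t_n=\log\frac1{a_n},\qquad h_n=\Big(\frac{a_n}{M^3t_n^2}\Big)^{1/\beta},\qquad a_{n+1}=\frac{h_n^s}{M^3t_n^2}.$$
Then $a_{n+1}\le h_n\le a_n/M$. Also $\log(1/h_n)\le6t_n/\beta$, so $\log^2(1/h_n)\le Mt_n^2/4$.

Lemma A.1 provides $n\le I$, a ball $B=B(x,h_n)\subset B(p,r)$, and a subword with speed at least $a_n/2$ at $x$. Its composition $\Psi'$ satisfies $\|\Psi-\Psi'\|_B\le Na_{n+1}$. By (4) and Lemma A.2,
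$$\|\varphi-\Psi'\|_B\ge\frac{4h_n^s}{M^2t_n^2}-\frac{2Mh_n^{k+1}}{a_n}=\frac{2h_n^s}{M^2t_n^2}=2Ma_{n+1}.$$
Hence $\|\varphi-\Psi\|_K\ge a_{n+1}\ge a_{I+1}$.

It remains to estimate $t_{I+1}$. We have
$$t_{n+1}=qt_n+(q+1)(3t_0+2\log t_n).$$
This gives $t_{n+1}\le(6q+5)t_n$, so $\log t_n\le\log t_0+Cn$. Now divide the recursion by $q^{n+1}$ and sum. Since $q\ge2$, we obtain $t_n\le Cq^nt_0$. Finally, $t_0=C_0\Lambda I$. ∎

### 3.2 Positive Results

The next statement is known; the argument is the one in Teshima et al. (2020). It shows that Theorem 1 is sharp.

**Proposition 3.** *If $1\le k\le\infty$ and $k\ne d$, then $\mathcal D^{k+1}\subset\mathcal G^k$.*

**Proof.** The maps $g\circ\operatorname{Flow}(V)\circ g^{-1}$, with $g\in\mathcal D^{k+1}$ and $V$ smooth and compactly supported in $\Omega$, generate a non-trivial normal subgroup of $\mathcal D^{k+1}$. By (B1) it is the whole group. Each generator is the flow of the $C^k$ field $g_*V$. ∎

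Below this threshold, the error can still be made doubly exponentially small in the depth.

**Theorem 4 (Upper bound on the depth).** *Let $k\ge1$, $k\le s<k+1$ and $s>1$. For every $\varphi\in\mathcal D^s$ and $\Lambda>0$ there is a constant $C$ such that*
$$\mathcal I_k(\varphi,\varepsilon,\Lambda)\le\log_s\log(1/\varepsilon)+C\qquad(0<\varepsilon\le1/e).$$
*The fields can be chosen smooth, with $\sum_iL^{V_i}\le C$.*

**Proof.** Let $m=k+1$. Mollify $\varphi-\mathrm{id}$ at scale $h$, using a smooth compactly supported kernel whose moments of orders $1,\dots,k$ vanish. This gives maps $\varphi_h\to\varphi$ in $C^k$. For small $h$,
$$\varphi_h\in\mathcal D^\infty,\qquad\|\varphi_h-\varphi\|_\infty\le C'h^s,\qquad[\varphi_h]_m\le C'h^{s-m}.$$
Here and below, $C'$ denotes constants depending only on $\varphi$, $s$ and $d$.

We choose four parameters in this order: $C_*\ge1$ large, $\delta\le1$ small, $\Gamma\ge1$ large, and $h_0$ small. Put $h_{n+1}=\Gamma h_n^s$. As $h_0\to0$, the ratios $h_{n+1}/h_n$ tend to $0$ uniformly in $n$. The maps $g_n=\varphi_{h_{n+1}}\circ\varphi_{h_n}^{-1}$ then tend to the identity in $C^k$, uniformly in $n$. Using Lemma B.1 for the second bound, we have
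$$[g_n]_0\le C'h_n^s,\qquad[g_n]_m\le C'h_{n+1}^{s-m}.$$

Set $\Theta_0=\varphi_{h_0}$. We construct maps $\Theta_{n+1}=\operatorname{Flow}(V_n)\circ\Theta_n$ whose residuals $r_n=\varphi_{h_n}\circ\Theta_n^{-1}$ satisfy
$$[r_n]_0\le\delta h_n^s,\qquad[r_n]_m\le C_*h_n^{s-m}.\tag{5}$$
This holds for $r_0=\mathrm{id}$. Assume it for $n$, and put $f_n=g_n\circ r_n$.

By (B3), $\|r_n-\mathrm{id}\|_{C^k}\le C'C_*\delta^{1/m}$. So the choice of $\delta$ and $h_0$ makes $r_n$, $g_n$ and $f_n$ as $C^k$-close to the identity as we wish, uniformly in $n$. In particular these maps and their inverses are $2$-Lipschitz. Once $C_*(h_{n+1}/h_n)^{m-s}\le1$, Lemma B.1 gives
$$[f_n]_0\le\eta:=C'h_n^s,\qquad[f_n]_m\le H:=C'h_{n+1}^{s-m}.$$
Since $\eta^{m-1}H\le C'h_{n+1}^{s-1}$ is small, Lemma B.2 applies to $f_n$. It yields a smooth field $V_n$, compactly supported in $\Omega$, with
$$\|V_n\|_{C^k}\le C'\|f_n-\mathrm{id}\|_{C^k}\le\min(\Lambda,\tfrac12).$$
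The new residual is $r_{n+1}=f_n\circ\operatorname{Flow}(V_n)^{-1}$. By Lemmas B.2 and B.1,
$$[r_{n+1}]_0\le C'\eta^mH\le C'\Gamma^{-m}h_{n+1}^s,\qquad[r_{n+1}]_m\le C'h_{n+1}^{s-m}.$$
Taking $C_*\ge C'$ and $\Gamma^m\ge C'/\delta$ closes the induction.

If $\Gamma^{1/(s-1)}h_0\le1/e$, then $h_n\le\exp(-s^n)$. So (5) gives $\|\varphi-\Theta_n\|_\infty\le C'\exp(-s^n)$. By (B3), $L^{V_n}\le C'[f_n]_1\le C'h_{n+1}^{(s-1)/m}$, which is summable.

Finally, $\Theta_0\in\mathcal G^\infty$ by Proposition 3. Using $\operatorname{Flow}(V)=\operatorname{Flow}(V/l)^l$, we write $\Theta_0$ as a fixed finite composition of flows whose fields have $C^k$ norm at most $\Lambda$. ∎

When $s=k$ we have $q=k$, and the two bounds meet.

**Corollary 5 (Sharp depth law).** *Let $k\ge2$ and $\Lambda>0$. For the map $\varphi$ of Theorem 2 with $s=k$, the depth $\mathcal I=\mathcal I_k(\varphi,\varepsilon,\Lambda)$ satisfies (2) for all small $\varepsilon$. For a generic $\varphi\in\mathcal D_K^k$,*
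$$\limsup_{\varepsilon\to0}\frac{\mathcal I_k(\varphi,\varepsilon,\Lambda)}{\log\log(1/\varepsilon)}=\frac1{\log k}.$$

**Proof.** Both upper bounds come from Theorem 4. For the lower bounds we may assume $\Lambda\ge1$. Theorem 2 gives $C\mathcal Ik^{\mathcal I}\ge\log(1/\varepsilon)$. Together with $\mathcal I\le C\log\log(1/\varepsilon)$, this proves (2).

Let $U_n$ be the set of $\psi\in\mathcal D^k_K$ such that, for some $I\ge n$, the uniform distance from $\psi$ to the admissible compositions of length at most $I$ exceeds $\exp(-I^2k^I)$. This set is open.

Let $g\in\mathcal D_K^k$ be smooth. Then $g^{-1}$ is an admissible composition of some fixed length, and $\|\varphi\circ g-\Psi\|_\infty=\|\varphi-\Psi\circ g^{-1}\|_\infty$. Hence $\varphi\circ g\in U_n$ for every $\varphi$ given by Theorem 2. Smooth maps are dense and $\varphi$ can be taken arbitrarily close to the identity, so $U_n$ is dense. On $\bigcap_nU_n$ the upper limit is at least $1/\log k$. ∎

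## 4. Second Case: Lipschitz Vector Fields

Lemma A.2 needs two derivatives, so here we replace it by a counting argument. Set $s_1=2$, and $s_d=d/(d-1)$ for $d\ge2$.

### 4.1 Negative Results

**Theorem 6 (Lower bound for Lipschitz flows).** *Let $1<s<s_d$. Every neighbourhood of the identity in $\mathcal D_K^s$ contains a map $\varphi$ with the following property. There is a constant $C$ such that, for all $I,\Lambda\ge1$, every word of length $I$ with $\|V_i\|_{\rm Lip}\le\Lambda$ satisfies*
$$\|\varphi-\Psi\|_K\ge\exp(-\Lambda C^I).$$

**Proof.** Choose $r$ and $\kappa$ with $s<r<s_d$ and $d/s_d<\kappa<d/r$. Let $C_1$ be the constant of Lemma C.2. Since $r\kappa<d$, there is an integer $A\ge4$ with
$$(A-3)d>C_1+Ar\kappa.\tag{6}$$
Put $\ell_j=2^{-Aj}$ and $\varepsilon_j=\ell_j^r/4$. Let $\mathcal N_j=\mathcal N(2^{-j},\varepsilon_j)$ be the finite set given by Lemma C.2.

*Step 1: the target.* Fix a dyadic cube $Q_0\subset K$ with centre $p$. Fix a smooth $\chi$ supported in $(-\frac12,\frac12)^d$ with $0\le\chi\le1=\chi(0)$. Define
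$$u_j(x)=\ell_j^r\sum_Q\omega_Q\,\chi\Big(\frac{x-c_Q}{\ell_j}\Big),\qquad\varphi_j=\mathrm{id}+\sum_{l=j_*}^ju_l\,\mathbf e .$$
Here $Q$ runs over the dyadic subcubes of $Q_0$ of side $\ell_j$, $c_Q$ is the centre of $Q$, and $\omega_Q=\pm1$. For any signs, $\|u_j\|_{C^s}\le C\ell_j^{r-s}$. So for large $j_*$ the limit $\varphi=\lim\varphi_j$ lies in the given neighbourhood.

We choose the signs level by level, so that
$$\|\varphi_j-g\|_{Q'}\ge\ell_j^r\quad\text{for all }g\in\mathcal N_j\text{ and all dyadic }Q'\subset Q_0\text{ of side }2^{-3j}.\tag{7}$$
Take the signs of level $j$ independent and uniform. The two possible values of $\varphi_j(c_Q)$ are $2\ell_j^r$ apart. A given pair $(g,Q')$ therefore violates (7) with probability at most $2^{-2^{(A-3)dj}}$. There are at most $2^{3dj}\exp(4^\kappa2^{(C_1+Ar\kappa)j})$ pairs. By (6), suitable signs exist at every level if $j_*$ is large.

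Also $\|\varphi-\varphi_j\|_\infty\le\varepsilon_j$. Thus $\|\varphi-g\|_{Q'}\ge3\varepsilon_j$ for all these pairs.

*Step 2: the bound.* Let $N=e^{3\Lambda I}$, and put
$$j_0=\lceil C_0\Lambda I\rceil,\qquad j_{n+1}=3Aj_n,\qquad a_n=2^{2-j_n}.$$
We take $C_0$ so large that $j_0\ge\max(j_*,2)$, $2^{j_0}\ge\max(N,\sqrt d)$ and $B(p,a_0)\subset Q_0$. Since $r<2$, we have $Na_{n+1}\le\varepsilon_{j_n}\le a_n/2$.

Lemma A.1 provides $n\le I$, a point $x$, and a subword with composition $\Psi'$. Write $j=j_n$, and let $Q'$ be a dyadic cube of side $2^{-3j}$ containing $x$. Its diameter is at most $2^{-j}/N$, so $Q'\subset B(x,a_n/N)\subset Q_0$.

The speed of the subword is at least $2^{1-j}$ at $x$. It is $N$-Lipschitz (or infinite), so it is at least $2^{-j}$ on $Q'$. By Lemma C.2, some $g\in\mathcal N_j$ satisfies $\|\Psi'-g\|_{Q'}\le\varepsilon_j$. Hence
$$\|\varphi-\Psi\|_{Q'}\ge3\varepsilon_j-\varepsilon_j-Na_{n+1}\ge\varepsilon_j\ge\varepsilon_{j_I}.$$
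Since $j_I=(3A)^Ij_0$, this is at least $\exp(-\Lambda C^I)$. ∎

**Corollary 7.** *A generic element of $\mathcal D_K^1$ does not belong to $\mathcal G^{\rm Lip}$, and hence not to $\mathcal G^1$.*

**Proof.** Let $\mathcal F_n$ be the set of compositions of $n$ flows whose fields are supported in $[0,1]^d$ and satisfy $\|V_i\|_{\rm Lip}\le n$. These sets cover $\mathcal G^{\rm Lip}$. By the Arzelà–Ascoli theorem and Grönwall's inequality they are compact in the uniform topology, so $\mathcal F_n\cap\mathcal D^1_K$ is closed.

Suppose it had an interior point $g$. Then $\varphi\circ g\in\mathcal F_n$ for some $\varphi$ given by Theorem 6. This $\varphi$ would be a composition of $2n$ Lipschitz flows, which that theorem excludes. ∎

### 4.2 Positive Result

**Corollary 8 (Optimal depth of ReLU Neural ODEs).** *Let $1<s<2$ and $\Lambda>0$. Every $\varphi\in\mathcal D^s$ satisfies $\mathcal I_{\rm ReLU}(\varphi,\varepsilon,\Lambda)=O(\log\log(1/\varepsilon))$. The maps of Theorem 6 satisfy*
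$$\mathcal I_{\rm ReLU}(\varphi,\varepsilon,\Lambda)=\Theta(\log\log(1/\varepsilon)).$$

**Proof.** Apply Theorem 4 with $k=1$, accuracy $\varepsilon/2$ and bound $\Lambda/\sqrt d$. Interpolate each field linearly on the standard (Freudenthal) triangulation of a fine cubical grid. The partial derivatives of the interpolant are difference quotients of the field, so its Lipschitz constant is at most $\Lambda$. It is compactly supported in $\Omega$, and it is a ReLU network by (B4). As the mesh tends to zero, the compositions converge uniformly by Grönwall's inequality. The lower bound is Theorem 6. ∎

**Remark.** Interpolating the field (1) in $(t,x)$ shows that a single *time-dependent* ReLU field, with Lipschitz constant at most $1$, approximates a map of Theorem 6 to any accuracy if that map is close enough to the identity. With a fixed number $I$ of autonomous blocks, Theorem 6 forces $\Lambda\ge C^{-I}\log(1/\varepsilon)$ for small $\varepsilon$. The Grönwall factor $e^{\Lambda I}$ then grows at least like a power of $1/\varepsilon$.

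## 5. Comparison of the Two Cases

**Negative results.** For every finite $k$, the group $\mathcal G^k$ meets $\mathcal D^k_K$ in a meagre set. So the finite composition theorem of Rouhvarzi and Kratsios has no $C^k$ analogue, even if the number of flows may depend on the target. Theorems 2 and 6 place no condition on the supports of the fields. They therefore also apply to fields on $[0,1]^d$ tangent to the faces, which extend to $\mathbb R^d$ with comparable norms.

**Positive results.** The table gives the depth as $\varepsilon\to0$. Each upper bound holds for every target in the class, and each lower bound for some target.

| Fields bounded in | Target | Depth |
|---|---|---|
| $C^k$, $k\ge2$ | $C^k$ | $(1+o(1))\log_k\log(1/\varepsilon)$ |
| $C^k$, $k\ge2$ | $C^s$, $k<s<k+1$ | $\Theta(\log\log(1/\varepsilon))$ |
| Lipschitz norm (ReLU or not) | $C^s$, $1<s<s_d$ | $\Theta(\log\log(1/\varepsilon))$ |
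| $C^k$, $k\ge1$, $k\ne d$ | $C^{k+1}$ | $O(1)$ |

**What is not settled here.** For Lipschitz fields in the plane, the threshold for bounded depth is exactly $C^2$. For $d\ge3$ we only place it between $C^{d/(d-1)}$ and $C^2$. For $k=d$, Proposition 3 gives $\mathcal D^{k+2}\subset\mathcal G^k$ but does not cover the endpoint $C^{k+1}$.

## Appendix A. Negative Result Lemmas for the $C^k$ Case

The first lemma is used in both cases. On a suitable small ball, every flow of a word is either fast or negligible.

**Lemma A.1 (Zoom).** *Let $I,\Lambda\ge1$ and $N=e^{3\Lambda I}$. Take a word of length $I$ with $L^{V_i}\le\Lambda$, a point $p$, and positive numbers $a_0,\dots,a_{I+1}$ with $a_{n+1}\le a_n/(2N)$. Then there are $n\le I$, a ball $B=B(x,a_n/N)\subset B(p,a_0)$, and a subword with speed at least $a_n/2$ at $x$ whose composition $\Psi'$ satisfies $\|\Psi-\Psi'\|_B\le Na_{n+1}$.*

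**Proof.** By (3), the functions $v_i=|V_i\circ\Psi_{i-1}|$ have Lipschitz constant at most $\Lambda e^{\Lambda I}\le N/2$. We construct points $x_n$ and sets $S_n$ of $n$ indices such that $v_i(x_n)\ge a_n$ for $i\in S_n$. Start with $x_0=p$ and $S_0=\emptyset$.

Suppose that $v_i(y)\ge a_{n+1}$ for some $i\notin S_n$ and some $y\in B(x_n,a_n/N)$. Then set $x_{n+1}=y$ and $S_{n+1}=S_n\cup\{i\}$. For $l\in S_n$ we still have $v_l(y)\ge a_n/2\ge a_{n+1}$.

The process stops at some $n\le I$. Put $x=x_n$. Then $B\subset B(p,a_0)$, and $v_i<a_{n+1}$ on $B$ for every $i\notin S_n$.

Keep the fields indexed by $S_n$. Let $\Psi_i'$ be the composition of the kept flows with index at most $i$, and let $\delta_i=\|\Psi_i-\Psi_i'\|_B$. By (3), $\delta_i\le e^\Lambda\delta_{i-1}$ if $i\in S_n$, and $\delta_i\le\delta_{i-1}+e^\Lambda a_{n+1}$ otherwise. Thus $\delta_i\le Ie^{\Lambda I}a_{n+1}\le Na_{n+1}/\Lambda$. For $i\in S_n$ it follows that
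$$|V_i(\Psi'_{i-1}(x))|\ge a_n-Na_{n+1}\ge a_n/2.\qquad∎$$

**Lemma A.2 (Local form of a fast word).** *Let $k\ge2$, $I,\Lambda\ge1$ and $0<a\le1$. Take a word of length at most $I$, with $\|V_i\|_{C^k}\le\Lambda$ and speed at least $a$ at $x$. Then, with $M=e^{C\Lambda I}$ and $C=C(d,k)$,*
$$E_I((\Psi)_1;x,h)\le Mh^{k+1}/a\qquad(0<h\le1/M).$$
*Moreover, $E_I((\Psi)_1;x,h)=o(h^{k+1})$ as $h\to0$.*

**Proof.** The empty word is trivial, and we may assume that the length is $I$. The constant in $M$ may grow from line to line.

The derivatives of $\phi_i$ of orders $1,\dots,k$ are bounded by $e^{C\Lambda}$. If at most $I$ maps satisfy such bounds up to a fixed order, then their composition has derivatives bounded by $M$ up to that order. This follows from the chain rule by induction on the order.

Write $\mathfrak o(|z|^n)$ for a function that is $o(|z|^n)$ at $0$ and is also bounded by $M|z|^n$ for $|z|\le1/M$. Put $x_i=\Psi_i(x)$ and
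$$f_i(z)=\phi_i(x_{i-1}+z)-x_i=T_i(z)+\rho_i(z),$$
where $T_i$ is the Taylor polynomial of degree $k$. Then $\rho_i=\mathfrak o(|z|^k)$ and $D\rho_i=\mathfrak o(|z|^{k-1})$.

*Step 1: one flow.* Let $U(z)=V_i(x_{i-1}+z)$ and $v=U(0)$, so $|v|\ge a$. The identity $D\phi_i\,V_i=V_i\circ\phi_i$ gives
$$G(z):=D\rho_i(z)U(z)=V_i(x_i+f_i(z))-DT_i(z)U(z).$$
The last expression shows that $G$ is $C^k$, with $|D^kG|\le M$ on the unit ball. The definition shows that $G=o(|z|^{k-1})$. Hence $G=Q+\mathfrak o(|z|^k)$ for a homogeneous polynomial $Q$ of degree $k$. Since $|U(z)-v|\le\Lambda|z|$, we get
$$D\rho_i(z)v=Q(z)+\mathfrak o(|z|^k).$$
Let $\nu_i=v/|v|$ and $\pi_iz=z-(z\cdot\nu_i)\nu_i$. Integrating along the segment from $\pi_iz$ to $z$ gives
$$\rho_i(z)=\rho_i(\pi_iz)+\frac1{|v|}\int_0^{z\cdot\nu_i}Q(\pi_iz+t\nu_i)\,dt+\frac1a\,\mathfrak o(|z|^{k+1}).\tag{8}$$
The integral is a polynomial in $z$ of degree at most $k+1$.

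*Step 2: the composition.* Let $F_i=f_I\circ\dots\circ f_{i+1}$ and $P_i=T_i\circ\dots\circ T_1$, with $F_I=P_0=\mathrm{id}$. Telescoping the maps $F_i\circ P_i$ gives
$$F_0=P_I+\sum_{i=1}^I\Big(F_i\circ(P_i+\rho_i\circ P_{i-1})-F_i\circ P_i\Big).\tag{9}$$
For $|z|\le1/M$ all the points $P_i(z)$ lie in the unit ball, and the derivatives of $P_i$ up to order $k+2$ are bounded by $M$. So $P_I$ is a polynomial of degree at most $k+1$ plus $\mathfrak o(|z|^{k+1})$.

Put $A_i=DP_{i-1}(0)$, which is invertible, and $B_i=DF_i(0)$. Since $k\ge2$, we have $|D^2F_i|\le M$. The $i$-th summand of (9) is therefore $B_i\rho_i(P_{i-1}(z))+\mathfrak o(|z|^{k+1})$. Also $|P_{i-1}(z)-A_iz|\le M|z|^2$ and $D\rho_i=\mathfrak o(|z|^{k-1})$. So this summand equals
$$B_i\rho_i(A_iz)+\mathfrak o(|z|^{k+1}).$$
Inserting (8), we find a polynomial map $P$ of degree at most $k+1$ such that
$$\Psi(x+z)=P(z)+\sum_{i=1}^IB_i\rho_i(\pi_iA_iz)+\frac1a\,\mathfrak o(|z|^{k+1}).$$
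The $i$-th term of the sum is constant in the direction $A_i^{-1}\nu_i$. Both claims follow. ∎

We now construct a function that is far from $\mathcal R_I$ on every small ball. Let $\tau_j$ be the fractional part of $j\sqrt2$, and let $\theta_j=(1,\tau_j,\dots,\tau_j^{d-1})$. Fix an even integer $b$ so large that
$$(\pi/2)^{k+2}\sum_{n\ge1}(n+1)^2b^{-n}\le\tfrac12 .$$

**Lemma A.3 (A Weierstrass function with turning frequencies).** *Let $k\le s<k+1$ and*
$$W(y)=\sum_{l\ge1}l^{-2}b^{-ls}\cos(b^l\theta_l\cdot y).$$
*Then $W\in C^s$, and there is $C=C(d,k)$ such that*
$$E_I(W;x,h)\ge e^{-CI}\frac{h^s}{\log^2(1/h)}\qquad(I\ge1,\ x\in\mathbb R^d,\ 0<h\le1/e).$$

**Proof.** The $l$-th term has $C^s$ norm $O(l^{-2})$, so $W\in C^s$. Fix $R\in\mathcal R_I$, with directions $e_1,\dots,e_I$. Put $\gamma=d^{-1}(8dI)^{1-d}$ and $\varrho=\pi(k+3+I/\gamma)$. Let $J\ge1$ be the least integer with $\varrho b^{-J}\le h$.

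*Step 1: a good frequency.* We claim that some $j\in[J,J+dI)$ satisfies $|e_i\cdot\theta_j|\ge\gamma$ for all $i$. Since $\operatorname{dist}(n\sqrt2,\mathbb Z)\ge1/(4n)$ for $n\ge1$, the numbers $\tau_j$ in this range are $1/(4dI)$-separated.

Suppose that $|e_i\cdot\theta_j|<\gamma$ for $d$ of these indices. Apply Lagrange interpolation at the corresponding nodes to the polynomial $\tau\mapsto e_i\cdot(1,\tau,\dots,\tau^{d-1})$. It shows that the $\ell^1$ norm of $e_i$ is less than $d\gamma(8dI)^{d-1}=1$, which is impossible. So each $e_i$ excludes at most $d-1$ indices, and the claim follows.

*Step 2: a test functional.* Let $\Delta_wf(y)=\frac12(f(y)-f(y+w))$ and $c_l(y)=\cos(b^l\theta_l\cdot y)$. Put
$$w_0=\pi b^{-j}\mathbf e,\qquad w_i=\frac{\pi b^{-j}e_i}{e_i\cdot\theta_j},\qquad\mathcal T=\Delta_{w_0}^{k+2}\Delta_{w_1}\cdots\Delta_{w_I}.$$
The factors commute, and we have:

- $\mathcal TR=0$;
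- $\mathcal Tc_j=c_j$, because $b^j\theta_j\cdot w_i=\pi$ for $0\le i\le I$;
- $\mathcal Tc_l=0$ for $l>j$, because $b^l\theta_l\cdot w_0\in2\pi\mathbb Z$;
- $\|\mathcal Tc_l\|_\infty\le(\pi b^{l-j}/2)^{k+2}$ for $l<j$.

Choose $y$ on the segment $[x,x+w_0]$ with $|c_j(y)|=1$. The value $\mathcal Tf(y)$ is a signed average of values of $f$ in $B(x,\varrho b^{-j})\subset B(x,h)$. Using $j/(j-n)\le n+1$ and $k+2-s\ge1$, we obtain
$$\|W-R\|_{B(x,h)}\ge|\mathcal TW(y)|\ge j^{-2}b^{-js}\Big(1-(\pi/2)^{k+2}\sum_{n\ge1}(n+1)^2b^{-n}\Big)\ge\tfrac12j^{-2}b^{-js}.$$
Finally, $b^{-j}\ge hb^{-dI}/\varrho\ge e^{-CI}h$, and hence $j\le CI\log(1/h)$. ∎

**Lemma A.4.** *For $p$ in the interior of $K$, there is a real function $g\in C^{k,1}$, supported in $K$, such that $\limsup_{h\to0}h^{-k-1}E_I(g;p,h)>0$ for every $I$.*

**Proof.** Take a long partial sum of $W$, cut it off outside $B(0,1/e)$, and multiply it by a small constant. By Lemma A.3, for each $I$ this gives a smooth $\psi_I$, supported in $B(0,1)$, with $\|\psi_I\|_{C^{k+1}}\le1$ and $E_I(\psi_I;0,1)>0$.

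Let $(I_n)$ take every positive integer value infinitely often. Put $r_n=4^{-n}$, $p_n=p+2r_n\mathbf e$ and
$$g(y)=\sum_{n\ge n_0}r_n^{k+1}\psi_{I_n}\Big(\frac{y-p_n}{r_n}\Big).$$
The balls $B(p_n,r_n)$ are disjoint, and they lie in $K$ if $n_0$ is large. The partial sums converge in $C^k$, and their derivatives of order $k+1$ are bounded by $1$. So $g\in C^{k,1}$. Whenever $I_n=I$,
$$E_I(g;p,3r_n)\ge E_I(g;p_n,r_n)=r_n^{k+1}E_I(\psi_I;0,1).\qquad∎$$

## Appendix B. Positive Result Lemmas

The first estimates are standard (cf. Hörmander, 1976, Appendix A).

**Lemma B.1 (Tame estimates).** *Let $f,g$ be compactly supported smooth diffeomorphisms, and let $V$ be a compactly supported smooth field. Suppose that $f^{\pm1}$, $g^{\pm1}$ and $V$ are $R$-Lipschitz. Then for $j\ge1$, with $C=C(j,d,R)$,*
$$[f\circ g]_j\le C([f]_j+[g]_j),\qquad[f^{-1}]_j\le C[f]_j,\qquad[\operatorname{Flow}(V)]_j\le C\|D^jV\|_\infty .$$

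**Proof.** For $j=1$, use the chain rule and Grönwall's inequality. For $j\ge2$, conjugating by a dilation preserves Lipschitz constants and multiplies all $j$-th derivatives by a common factor. So we may normalize the quantity that multiplies $C$ to be $1$. By (B3), applied to the first derivatives, all derivatives of orders $1,\dots,j$ of the data are then bounded by a constant. The same is then true of the composition, the inverse and the flow. ∎

The next lemma is a scale-invariant form of the estimate of Gelfreich and Vieiro (2018, Corollary 2.11). We include a proof because we need its precise dependence on the data.

**Lemma B.2 (One flow for one range of scales).** *Let $m\ge2$. There are $\vartheta_0,C>0$, depending only on $m$ and $d$, with the following property. Let $f=\mathrm{id}+u$, with $u$ smooth and compactly supported. Suppose that $\eta,H>0$ satisfy*
$$[f]_0\le\eta,\qquad[f]_m\le H,\qquad\vartheta:=(\eta^{m-1}H)^{1/m}\le\vartheta_0 .$$
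*Then there is a smooth field $V$, supported in the support of $u$, with*
$$\|D^jV\|_\infty\le C[f]_j\quad(0\le j\le m),\qquad\|\operatorname{Flow}(V)-f\|_\infty\le C\eta^mH .$$

**Proof.** Replace $f$ by $x\mapsto f(\ell x)/\ell$, where $\ell=(\eta/H)^{1/m}$. By (B3) we then have $\|u\|_{C^m}\le C\vartheta$. Since $\ell\vartheta^{m+1}=\eta^mH$, the error bound to be proved becomes $C\vartheta^{m+1}$. The bounds on $D^jV$ are unaffected by the rescaling.

Choose $\lambda_1,\dots,\lambda_m$ such that $P'(0)=\sum_n\lambda_n(P(n)-P(0))$ for all polynomials $P$ of degree at most $m$. In particular $\sum_nn\lambda_n=1$. Writing $f^n$ for the iterates, define
$$\mathcal L(f)=\sum_{n=1}^m\lambda_n(f^n-\mathrm{id}),\qquad V=\mathcal L(f),\qquad F=\operatorname{Flow}(V).$$
The claims on the support and on $\|V\|_\infty$ are immediate. Lemma B.1 gives the other bounds on $D^jV$, and also $\|F-\mathrm{id}\|_{C^m}\le C\vartheta$.

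The $(m+1)$-st time derivative of a trajectory of $V$ is a sum of products of $m+1$ factors $D^jV$ with $j\le m$. It is therefore $O(\vartheta^{m+1})$. Taylor's formula gives
$$\mathcal L(F)=V+O(\vartheta^{m+1})=\mathcal L(f)+O(\vartheta^{m+1}).\tag{10}$$

Put $w=F-f$ and $\zeta=\|w\|_\infty$. By (B3), $\|Dw\|_\infty\le C\zeta^{1-1/m}\vartheta^{1/m}$. We have the identity
$$F^{n+1}-f^{n+1}=(F^n-f^n)+w\circ F^n+(u\circ F^n-u\circ f^n).$$
By induction it gives, for $n\le m$, first $\|F^n-f^n\|_\infty\le C\zeta$ and then
$$F^n-f^n=nw+O(\vartheta\|Dw\|_\infty+\vartheta\zeta).$$
Multiply by $\lambda_n$, sum over $n$, and use (10). This yields
$$\zeta\le C\vartheta^{m+1}+C\vartheta\zeta+C\zeta^{1-1/m}(\vartheta^{m+1})^{1/m}.$$
For small $\vartheta_0$, Young's inequality now gives $\zeta\le C\vartheta^{m+1}$. ∎

## Appendix C. Negative Result Lemmas for the Lipschitz Case

**Lemma C.1.** *Let $\mathcal K$ be the set of real functions $H(t,z)$ on $[0,1]\times[0,1]^{d-1}$ such that $H$ and $\partial_tH$ are bounded by $1$ and $1$-Lipschitz. Let $\kappa>d/s_d$ and $0<\varepsilon\le\frac12$. Then $\mathcal K$ can be partitioned into at most $\exp(C\varepsilon^{-\kappa})$ classes of uniform diameter at most $\varepsilon$, where $C=C(d,\kappa)$.*

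**Proof.** Expand $H$ in the Faber–Schauder system in $t$:
$$H(t,z)=(1-t)H(0,z)+tH(1,z)+\sum_{n\ge0}\ \sum_{|J|=2^{-n}}c_J(z)\,\mathrm{hat}_J(t).$$
Here $J=[t_-,t_+]$ is a dyadic interval with midpoint $t_0$, the function $\mathrm{hat}_J$ is the tent of height $1$ on $J$, and
$$c_J(z)=\tfrac12\int_{t_-}^{t_0}\partial_tH\,dt-\tfrac12\int_{t_0}^{t_+}\partial_tH\,dt .$$
Thus $|c_J|\le4^{-n}$, and $c_J$ is $2^{-n}$-Lipschitz.

Let $n_*$ be the least integer with $4^{-n_*}\le\varepsilon/8$, and put $\eta=\varepsilon/(6n_*+6)$. Record $H(0,\cdot)$ and $H(1,\cdot)$ on an $\eta$-net. For $n<n_*$, record each $c_J$ on a $2^n\eta$-net. Round all recorded values down to multiples of $\eta$.

Two functions with the same record differ by at most $3(n_*+1)\eta+\varepsilon/3\le\varepsilon$. The number of recorded values is at most
$$C\eta^{1-d}\sum_{n<n_*}2^{n(2-d)} .$$
This is $O(\varepsilon^{-1/2})$ for $d=1$ and $O(n_*\eta^{1-d})$ for $d\ge2$. Each value has $O(1/\eta)$ possibilities. So the logarithm of the number of records is at most $\varepsilon^{-d/s_d}$ times a polynomial in $\log(1/\varepsilon)$. ∎

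**Lemma C.2 (There are few fast words).** *Let $\kappa>d/s_d$. There is $C_1=C_1(d,\kappa)$ such that, for all $0<\varepsilon\le a\le\frac12$, there is a set $\mathcal N(a,\varepsilon)$ of at most $\exp(a^{-C_1}\varepsilon^{-\kappa})$ maps with the following property. Let $I,\Lambda\ge1$ satisfy $e^{3\Lambda I}\le1/a$, and take a word of length at most $I$ with $\|V_i\|_{\rm Lip}\le\Lambda$. Then some $g\in\mathcal N(a,\varepsilon)$ satisfies $|\Psi(x)-g(x)|\le\varepsilon$ at every $x\in[0,1]^d$ where the speed is at least $a$.*

**Proof.** The identity handles the empty word. There are at most $1/a$ other possible lengths. So it suffices to treat words of one length $I$, with the largest admissible $\Lambda$. All points $\Psi_i(x)$ with $x\in[0,1]^d$ lie in $Z=[-1/a,1/a]^d$. Divide $Z$ into at most $a^{-C}$ congruent cubes of diameter less than $a^2/8$, and let $\Sigma$ be the union of their faces.

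*Step 1: classes of fields.* Let $\|V\|_{\rm Lip}\le\Lambda$, and let $\phi^t$ be its flow. Consider $H(t,z)=\phi^t(z)$ for $|t|\le1$ and $z$ in one face. By (3), the sup norms and Lipschitz constants of $H$ and $\partial_tH=V\circ H$ are at most $a^{-C}$. After rescaling, Lemma C.1 applies to each coordinate on each face. The fields therefore fall into at most $\exp(a^{-C}\varepsilon^{-\kappa})$ classes, such that two fields $V,\tilde V$ of one class satisfy
$$|\phi^t(z)-\tilde\phi^t(z)|\le a\varepsilon\qquad(z\in\Sigma,\ |t|\le1).$$

*Step 2: the class determines the flow at fast points.* Let $y\in Z$ and $|V(y)|\ge a$. For $0\le t\le1/(4\Lambda)$, (3) gives $|V(\phi^t(y))-V(y)|\le|V(y)|/2$. In this time the trajectory is displaced by at least $a/(8\Lambda)\ge a^2/8$. So it meets $\Sigma$ at a point $z=\phi^t(y)$ with $t\in[0,1]$. Consequently
$$|\phi^1(y)-\tilde\phi^1(y)|\le|\phi^{1-t}(z)-\tilde\phi^{1-t}(z)|+e^\Lambda|\tilde\phi^{-t}(z)-\phi^{-t}(z)|\le2e^\Lambda a\varepsilon.\tag{11}$$

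*Step 3: words.* Choose one representative in each class. Let $\mathcal N(a,\varepsilon)$ contain the compositions of all words of $I$ representatives. Since $I\le1/a$, their number satisfies the stated bound.

Given a word, let $g$ be the composition of the representatives of its fields. Suppose that the speed at $x$ is at least $a$. Applying (11) at the points $y=\Psi_{i-1}(x)$ and using (3), we obtain
$$|\Psi(x)-g(x)|\le2Ie^{\Lambda I}a\varepsilon\le\varepsilon.\qquad∎$$
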